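# The limits of double robustness for fully Bayesian inference under unequal probability sampling

Claude

*Autonomous unpublished manuscript*

## Summary

It is widely believed that a posterior obtained from Bayes' theorem alone cannot be doubly robust, but the evidence concerns independent priors or particular joint models. We treat arbitrary dependent priors. The target is the mean of an outcome missing at random or an average treatment effect, the outcome is modelled by an exponential family such as the binary, Poisson or normal, and the propensity score model is parametric and analytic. For covariates with finitely many values, we characterize all priors whose posterior is consistent whenever the propensity score model is correct. Their support must be invariant under exponential tilting by the inverse probability weights of every member of that model. For logistic and probit models this forces the outcome regression to be saturated. For the same models and bounded covariates with infinitely many values, no prior whose support is compact in the uniform norm is doubly robust. We then determine how close a smooth parametric extension of a canonical generalized linear model can come. Under outcome misspecification of size $\delta$, the best worst-case asymptotic bias is generically of exact order $\delta^{2k+1}$, where $k$ is determined by the number of parameters. This order is attained by adding derivatives of the weights to the regression, without cutting feedback.

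**Keywords:** Double robustness; Exponential tilting; Model feedback; Model misspecification; Posterior consistency; Propensity score.

## 1 Introduction

Suppose that a population mean is to be estimated from individuals selected with unknown probabilities that depend on observed covariates. A doubly robust estimator combines a model for selection with a model for the outcome, and is consistent if either is correct (Robins et al., 1994; Scharfstein et al., 1999). Its appeal is that both models can be small.

Whether a Bayesian can have the same protection has long been debated. If the two models have independent priors, the selection model drops out of the posterior for the mean. Robins & Ritov (1997) showed that procedures which ignore the selection probabilities cannot be uniformly consistent over large nonparametric classes; see also Ritov et al. (2014). The natural reply is to use a dependent prior, for instance by putting the propensity score in the outcome regression. A wrong outcome model can then distort the fitted propensity score. This feedback has been documented for a range of joint models (Zigler et al., 2013; Saarela et al., 2016; Stephens et al., 2023). Yiu et al. (2020) gave this dilemma as a reason to expect Bayesian estimators to lack double robustness, and turned instead to the exponentially tilted empirical likelihood. The dilemma is not a proof, however. Some other dependent prior, perhaps a very irregular one, might make the feedback harmless.

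Most proposals avoid the question by departing from Bayes' theorem with a fixed prior. They cut the feedback (McCandless et al., 2010), use data-dependent priors or correct the posterior (Ray & van der Vaart, 2020; Breunig et al., 2025; Yiu et al., 2025), couple separate posteriors (Orihara et al., 2025), or update with an orthogonal loss (Javurek et al., 2026). Positive results for genuine posteriors use rich outcome models. Ray & van der Vaart (2020) also studied fixed Gaussian process priors, and Gustafson (2012) observed that averaging a parametric model with a saturated one behaves like a doubly robust estimator. We know of no previous necessary condition that covers dependent priors in general.

In this paper we obtain a necessary and sufficient condition, for exponential family outcomes and analytic selection models. When the covariates take finitely many values, Theorem 1 applies to every prior, with no condition on its smoothness, dimension or dependence structure. With logistic or probit selection it shows that a posterior is protected against misspecification of the outcome regression only if no regression function is excluded in the first place. Theorem 2 treats continuous covariates and priors with compact support. Theorem 3 shows, for discrete covariates and a missing binary outcome, that modelling the covariates jointly does not help.

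Although exact double robustness is out of reach for small models, it can be approached. Theorem 4 finds the optimal order of the bias for a smooth model with a given number of parameters, and Theorem 5 gives the consequences for coverage. The proofs are in the Appendix.

## 2 Characterization

### 2.1 Observational setting

The data are $n$ independent replicates of a covariate $W$, a binary indicator $R$, and an outcome $Y$ that is observed when $R\in\mathcal R$. In the missing data problem $\mathcal R=\{1\}$, and in the treatment problem $\mathcal R=\{0,1\}$. The covariate has distribution $\nu$ with compact support $\mathcal W\subset\mathbb R^q$. Let $\mathcal X=\mathcal W\times\mathcal R$, and let $\mu$ be the product of $\nu$ and counting measure. Spaces of continuous functions carry the uniform norm.

The selection model is $\mathrm{pr}(R=1\mid W)=\pi_\alpha(W)$ for $\alpha\in A$. Write $\zeta_\alpha=\operatorname{logit}\pi_\alpha$, and let $\partial$ without a subscript denote differentiation in $\alpha$.

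**Assumption 1.**

(i) The set $A\subset\mathbb R^d$ is open and connected, and $\alpha\mapsto\zeta_\alpha$ is real analytic from $A$ into $C(\mathcal W)$.

(ii) The matrix $I(\alpha)=\int\pi_\alpha(1-\pi_\alpha)\,\partial\zeta_\alpha\,\partial\zeta_\alpha^{\mathrm T}\,d\nu$ is nonsingular for every $\alpha$.

(iii) If $\alpha_j,\alpha\in A$ and $\pi_{\alpha_j}\to\pi_\alpha$ uniformly, then $\alpha_j\to\alpha$.

*Example 1 (Single-index selection).* Let $\pi_\alpha(w)=F(\alpha_1+\alpha_2^{\mathrm T}w)$ and $A=\mathbb R^{q+1}$, where $\mathcal W$ is not contained in a hyperplane. Here $F$ is a real analytic distribution function with positive density and tails that decay at least exponentially. Assumption 1 then holds. The logit, probit and complementary log-log links are included.

**Assumption 2.** The outcome is modelled by a minimal exponential family with densities $\exp\{\tau^{\mathrm T}T(y)-b(\tau)\}$, where $T_1(y)=y$. Its natural parameter space is open and of the form $H=\mathbb R\times H'\subset\mathbb R^l$.

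This covers binary and Poisson outcomes, normal outcomes with known or unknown variance, and all positive distributions on a finite set. Given $(W,R)=x\in\mathcal X$, the natural parameter is $\eta(x)$ and the mean $m_\eta(x)$ is the first component of $\nabla b\{\eta(x)\}$. The full parameter is $\theta=(\alpha,\eta)\in\Theta=A\times C(\mathcal X,H)$, and the target is
$$
\gamma(\eta)=\int(2r-1)\,m_\eta(w,r)\,d\mu(w,r).
$$
Under ignorability this is the outcome mean in the missing data problem and the average treatment effect in the treatment problem. The inverse probability weights are
$$
h_\alpha(w,r)=\frac{2r-1}{g_\alpha(w,r)},\qquad g_\alpha(w,r)=\pi_\alpha(w)^r\{1-\pi_\alpha(w)\}^{1-r}.
$$
Let $\mathcal H$ be the closed linear span of $\{h_\alpha:\alpha\in A\}$ in $C(\mathcal X)$. We identify a real function $u$ with $(u,0,\ldots,0)$, so that replacing $\eta$ by $\eta+u$ tilts the outcome density by $\exp\{u(x)y\}$.

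A prior is any Borel probability measure $\Pi$ on $\Theta$, not depending on $n$ or the data. Its support is denoted by $S$. The analyst's outcome model, including any way in which it uses the propensity score, is encoded in $S$. We treat $\nu$ as known, and the prior may depend on it. In the settings of Theorems 1 and 2 the posterior of $\eta$ concentrates on a compact set, so these results are unchanged if $\nu$ is replaced in $\gamma$ by the empirical distribution or a Bayesian bootstrap draw.

Call $\Pi$ *robust* if, under every $\theta_0=(\alpha_0,\eta_0)\in\Theta$, the posterior of $\gamma$ concentrates at $\gamma(\eta_0)$ in probability. This is the half of double robustness in which the selection model is correct. Call $\theta_0$ *misleading* if, under $\theta_0$, the posterior of $\gamma$ concentrates almost surely at a constant other than $\gamma(\eta_0)$. At a misleading value, the coverage of equal-tailed credible intervals tends to zero.

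### 2.2 Discrete covariates

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal W$ is finite. For any prior, the following are equivalent:*

*(i) the prior is robust;*

*(ii) no $\theta_0\in\Theta$ is misleading;*

*(iii) $(\alpha,\eta+u)\in S$ for all $(\alpha,\eta)\in S$ and all $u\in\mathcal H$.*

If the selection probabilities are known, $\mathcal H$ is a line, and it suffices to add the weight as a covariate, as in Scharfstein et al. (1999). If $1/\pi_\alpha$ is linear in $\alpha$ in the missing data problem, $\mathcal H$ has dimension $d$. This corresponds to the known double robustness of least squares for such models (Robins et al., 2007).

The substance of the theorem is the necessity of (iii). At a point $(\alpha,\eta)$ of the support, one would expect to need the least favourable direction $h_\alpha$. In fact one needs $h_{\alpha'}$ for every other $\alpha'$ as well. For the usual selection models this is every direction.

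**Proposition 1.** *In Example 1, the differences $h_\alpha-h_{\alpha'}$ span a dense subspace of $C(\mathcal X)$.*

This is a version of the universal approximation theorem of Leshno et al. (1993).

**Corollary 1.** *In Example 1, under Assumption 2 and with $\mathcal W$ finite, a prior is robust if and only if its support is invariant under arbitrary changes in the first component of $\eta$. In particular, the support of a robust prior contains every regression function $m_{\eta_0}$.*

For the missing data problem with $\mathcal W=\{0,1\}^q$, the support must therefore contain affine spaces of dimension $2^q$. The doubly robust posterior of Yiu et al. (2020), with main-effects working models, uses $2q+3$ moment conditions. Its replacement of the likelihood is thus essential to its parsimony.

The mechanism is as follows. A posterior converges to the Kullback–Leibler projection of the truth onto $S$. If projection preserves $\gamma$, every normal to $S$ is orthogonal to $h_\alpha$, and so $S$ is invariant under tilting by $h_\alpha$. Because this tilt depends on $\alpha$, it changes the $\alpha$-component of the normals, which is the feedback. The bias so created is governed by a positive definite quadratic form, so it cannot cancel. It vanishes only if $S$ is also invariant under tilting by $\partial h_\alpha$, and the argument then repeats at every order.

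### 2.3 Continuous covariates

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\mathcal H$ is infinite-dimensional, and that $S$ is compact. Then every neighbourhood of every point of $S$ contains a misleading $\theta_0$.*

By Proposition 1, this applies in Example 1 whenever $\mathcal W$ is infinite. It covers all continuously parameterized models with compact parameter spaces. It also covers nonparametric priors on compact sets such as Hölder balls.

Compactness can be dropped if robustness is required for discrete covariate distributions too, since the posterior then depends only on a finite-dimensional marginal of the prior.

**Corollary 2.** *Consider the selection model of Example 1 on any set $\mathcal W_0\subset\mathbb R^q$ not contained in a hyperplane, and let Assumption 2 hold. Let $\eta$ be any $H$-valued stochastic process on $\mathcal W_0\times\mathcal R$, with any dependence on $\alpha$. Suppose that this prior is robust for every $\nu$ whose support is a finite subset of $\mathcal W_0$ not contained in a hyperplane. Then every finite-dimensional marginal of $m_\eta$ has full support among the possible mean vectors.*

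On $\mathcal W_0=\mathbb R^q$ this excludes, for example, monotone regression models and, for $q\geqslant2$, additive ones.

### 2.4 Joint modelling of the covariates

One might hope to offset the feedback by also making $\nu$ dependent on the other parameters. In the basic case of a contingency table this is impossible.

**Theorem 3.** *Consider the missing data problem with binary $Y$, finite $\mathcal W$ and the selection model of Example 1. Let $\mathcal P$ be the set of strictly positive distributions on $\mathcal W$, and place any prior on $(\nu,\alpha,\eta)\in\mathcal P\times A\times\mathbb R^{\mathcal W}$. The posterior of $\sum_w\nu(w)m_\eta(w)$ is consistent at every parameter value if and only if the support of the prior is $\mathcal P\times A'\times\mathbb R^{\mathcal W}$ for some closed $A'\subset A$.*

## 3 Approximate double robustness

### 3.1 Optimal order of the bias

We return to known $\nu$ and general compact $\mathcal W$. Let the working outcome model be $\eta\in\eta^*+\mathcal L$, where $\eta^*\in C(\mathcal X,H)$ and $\mathcal L$ is a finite-dimensional subspace of $C(\mathcal X,\mathbb R^l)$, as in a generalized linear model with canonical link. Fix $\alpha^*\in A$.

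A *smooth extension with $p$ parameters* is an infinitely differentiable map $(\alpha,\xi)\mapsto\eta(\alpha,\xi)\in C(\mathcal X,H)$ on a product of closed balls centred at $\alpha^*$ and at $0\in\mathbb R^p$, together with a continuous positive prior density on that product. For $\alpha$ near $\alpha^*$, we require that $\eta(\alpha,\xi)=\eta^*$ exactly when $\xi=0$, and that $\partial_\xi\eta(\alpha,0)$ has rank $p$ and range containing $\mathcal L$. The dependence on $\alpha$ is otherwise arbitrary.

For $\theta_0$ near $(\alpha^*,\eta^*)$, the posterior of $\gamma$ concentrates at a value $\gamma(\eta_0)+B(\theta_0)$; see §A.6. For a sufficiently small closed ball $U$ centred at $\alpha^*$, define the worst-case asymptotic bias
$$
\Delta(\delta)=\sup\{|B(\alpha_0,\eta_0)|:\alpha_0\in U,\ \|\eta_0-\eta^*\|_\infty\leqslant\delta\}.
$$
For $k\geqslant-1$, with $j$ a multi-index, let
$$
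\mathcal L_k(\alpha)=\mathcal L+\operatorname{span}\{\partial^jh_\alpha:|j|\leqslant k\},\qquad p_k=\max_{\alpha\in A}\dim\mathcal L_k(\alpha).
$$
By analyticity, the maximum is attained outside a closed Lebesgue null set. If it is attained at $\alpha^*$, complete a basis of $\mathcal L$ with derivatives $\partial^jh_\alpha$ to obtain functions $u_1(\alpha),\ldots,u_{p_k}(\alpha)$ that form a basis of $\mathcal L_k(\alpha)$ near $\alpha^*$. The *extension of order $k$* is the smooth extension
$$
\eta(\alpha,\xi)=\eta^*+\sum_{i=1}^{p_k}\xi_iu_i(\alpha).\tag{1}
$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $k\geqslant0$, every smooth extension with fewer than $p_k$ parameters has $\liminf_{\delta\to0}\Delta(\delta)/\delta^{2k+1}>0$.*

*(ii) If $k\geqslant-1$ and $\dim\mathcal L_k(\alpha^*)=p_k$, the extension of order $k$ has $\Delta(\delta)=O(\delta^{2k+3})$.*

Thus, for almost every $\alpha^*$ and $p_{k-1}\leqslant p<p_k$, the best order attainable with at most $p$ parameters is exactly $\delta^{2k+1}$. No nonlinear construction improves on the order attained by (1).

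### 3.2 Coverage

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and let $k\geqslant0$. Consider equal-tailed credible intervals for $\gamma$ at a fixed level, based on $n$ observations from $(\alpha_n,\eta_n)$ with $\alpha_n\in U$.*

*(i) For the extension in Theorem 4(ii), coverage tends to the nominal level whenever $\|\eta_n-\eta^*\|_\infty=o\{n^{-1/(4k+6)}\}$.*

*(ii) Let $\delta_n\to0$ with $n^{1/(4k+2)}\delta_n\to\infty$. For every smooth extension with fewer than $p_k$ parameters, there is a sequence with $\|\eta_n-\eta^*\|_\infty\leqslant\delta_n$ along which coverage tends to zero.*

For almost every $\alpha^*$, an ordinary parametric posterior can therefore be made valid under misspecification that vanishes at any prescribed polynomial rate. No variance correction is needed.

## 4 Application to logistic selection

Consider the missing data problem with logistic selection, a one-parameter outcome family and an affine linear predictor. Suppose that $\mathcal W$ has nonempty interior and that the slope in $\alpha^*$ is nonzero. Since $h_\alpha=1+\exp(-\zeta_\alpha)$, the extension of order $k$ adds the covariates
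$$
\frac{1-\pi_\alpha(w)}{\pi_\alpha(w)}\,w^j\qquad(|j|\leqslant k),
$$
and $p_k=q+1+\binom{q+k}{k}$ for $k\geqslant0$. Table 1 gives the result for four covariates.

**Table 1.** *Optimal order of the worst-case asymptotic bias for $q=4$*

| Outcome parameters allowed | Optimal order | Attained by |
|---|---|---|
| 5 | $\delta$ | Working model |
| 6–9 | $\delta^3$ | $k=0$ |
| 10–19 | $\delta^5$ | $k=1$ |
| 20–39 | $\delta^7$ | $k=2$ |

The case $k=0$ is the joint Bayesian fit of the model of Scharfstein et al. (1999), so feedback in that model produces a worst-case bias of exactly cubic order. The case $k=1$ makes the residuals orthogonal to $\partial h_\alpha$. That condition also appears in the frequentist estimators of Cao et al. (2009) and Vermeulen & Vansteelandt (2015).

## 5 Discussion

In the settings studied here, an analyst with a standard selection model has three options: use an outcome model that excludes no regression function, modify Bayes' theorem, or accept a bias whose best order for smooth models is given by Theorem 4. The first guarantees consistency, but we make no claim about its finite-sample performance when there are many covariates.

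Several cases are not covered. Priors that depend on $n$ or on the data fall outside our results, as do outcome families outside Assumption 2 and procedures that fit a larger selection model than the one under which robustness is required. For a single fixed continuous covariate distribution we have assumed compact support. Without some such condition the posterior need not concentrate at the Kullback–Leibler projection, and a characterization would probably involve more than the support.

## Appendix

### A.1 Posterior concentration

In §§A.1–A.4, either $\mathcal W$ is finite or $S$ is compact. The Kullback–Leibler divergence for one observation is
$$
K(\theta_0,\theta)=\int\mathrm{kl}(\pi_{\alpha_0},\pi_\alpha)\,d\nu+\int g_{\alpha_0}\{b(\eta)-b(\eta_0)-\nabla b(\eta_0)^{\mathrm T}(\eta-\eta_0)\}\,d\mu,
$$
where $\mathrm{kl}$ is the Bernoulli divergence. We use three standard facts about regular exponential families (Barndorff-Nielsen, 1978): $\nabla^2b$ is positive definite; $\nabla b$ is a diffeomorphism onto an open set; and $\tau\mapsto b(\tau)-\tau^{\mathrm T}\nabla b(\tau_0)$ has compact sublevel sets in $H$. The first lemma is a form of the theorem of Berk (1966).

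**Lemma A1.** *Let $K_0=\inf_SK(\theta_0,\cdot)$. Under $\theta_0$, the posterior probability of $\{K(\theta_0,\cdot)\geqslant K_0+\varepsilon\}$ tends to zero almost surely, for every $\varepsilon>0$.*

*Proof.* Let $K_n(\theta)$ be the average loglikelihood ratio of $\theta_0$ to $\theta$, and write $K=K(\theta_0,\cdot)$. We claim that, eventually and on $S$, $K_n\geqslant K_0+3\varepsilon/4$ where $K\geqslant K_0+\varepsilon$, and $K_n\leqslant K_0+\varepsilon/2$ where $K<K_0+\varepsilon/4$. The latter set has positive prior probability, so the claim proves the lemma.

If $S$ is compact, $K_n$ is Lipschitz in $(\zeta_\alpha,\eta)$ on $S$ with an almost surely bounded constant. The strong law gives uniform convergence to $K$, and hence the claim.

If $\mathcal W$ is finite, regard $K_n$ and $K$ as convex functions of $(\zeta,\eta)\in\mathbb R^{\mathcal W}\times H^{\mathcal X}$ that vanish at the truth. Convergence is uniform on the compact set $\{K\leqslant K_0+\varepsilon\}$. The lower bound on its boundary extends outwards by convexity along rays from the truth. ∎

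### A.2 Normals to the support

Write $\langle v,u\rangle=\int v^{\mathrm T}u\,d\mu$ and $\|\theta\|^2=|\alpha|^2+\langle\eta,\eta\rangle$. On $S$, convergence in this norm is equivalent to uniform convergence, by finite dimensionality or by compactness. A pair $(a,v)\in\mathbb R^d\times C(\mathcal X,\mathbb R^l)$ is a *normal* at $\theta\in S$ if, for some $C$,
$$
a^{\mathrm T}(\alpha'-\alpha)+\langle v,\eta'-\eta\rangle\leqslant C\|\theta'-\theta\|^2\qquad(\theta'\in S).
$$
By the Cauchy–Schwarz inequality, it suffices to check this for $\theta'$ near $\theta$. Put $\phi_v(\alpha')=\langle v,h_{\alpha'}\rangle$, an analytic function on $A$.

For any $\theta$, any $(a,v)$ and small $|t|$, the inverse function theorem defines $\theta_t=(\alpha_t,\eta_t)$ near $\theta$ through
$$
\int(\pi_{\alpha_t}-\pi_\alpha)\,\partial\zeta_\alpha\,d\nu=ta,\qquad g_{\alpha_t}\{\nabla b(\eta_t)-\nabla b(\eta)\}=tv.\tag{A1}
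$$
It follows directly that
$$
\alpha_t=\alpha+tI(\alpha)^{-1}a+O(t^2),\qquad\gamma(\eta_t)-\gamma(\eta)=t\,\phi_v(\alpha_t).\tag{A2}
$$

**Lemma A2.** *Let $(a,v)$ be a normal at $\theta\in S$. For all small $t>0$, the posterior under $\theta_t$ concentrates almost surely at $\theta$. Hence either $\theta_t$ is misleading or $\phi_v(\alpha_t)=0$.*

*Proof.* For small $t$ we have $g_{\alpha_t}\geqslant g_\alpha/2$. Expanding the expected loglikelihood ratio and using (A1) gives
$$
K(\theta_t,\theta')-K(\theta_t,\theta)\geqslant\tfrac12K(\theta,\theta')-\Lambda_t(\theta'),
$$
where
$$
\Lambda_t(\theta')=\int(\pi_{\alpha_t}-\pi_\alpha)(\zeta_{\alpha'}-\zeta_\alpha)\,d\nu+t\langle v,\eta'-\eta\rangle.
$$
We show that $\Lambda_t(\theta')\leqslant CtK(\theta,\theta')$ on $S$, with $C$ independent of $t$ and $\theta'$.

In a small uniform neighbourhood of $\theta$, Assumption 1(ii) gives $K(\theta,\theta')\geqslant c\|\theta'-\theta\|^2$ for some $c>0$. There, (A1) and the definition of a normal give
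$$
\Lambda_t(\theta')=t\{a^{\mathrm T}(\alpha'-\alpha)+\langle v,\eta'-\eta\rangle\}+O(t|\alpha'-\alpha|^2)\leqslant Ct\|\theta'-\theta\|^2.
$$
In general $|\Lambda_t(\theta')|\leqslant CtD$, where $D=\|\zeta_{\alpha'}-\zeta_\alpha\|_\infty+\|\eta'-\eta\|_\infty$. Outside any neighbourhood of $\theta$, we have $K(\theta,\theta')\geqslant c\max(1,D)$ on $S$. For compact $S$ this follows from continuity and positivity. For finite $\mathcal W$, Assumption 1(iii) bounds $D$ away from zero, and a convex function with a unique minimum grows at least linearly away from it.

Thus $K(\theta_t,\theta')-K(\theta_t,\theta)\geqslant K(\theta,\theta')/4$ on $S$ for small $t$. Lemma A1 gives concentration at $\theta$, and (A2) gives the last assertion. ∎

### A.3 Invariance

The first assertion below is the invariance theorem of Bony (1969) and Brezis (1970), whose proof we repeat because the space may be infinite-dimensional. Its repeated use is modelled on the principle that Poisson brackets of functions vanishing on the normals of a closed set also vanish there (Hörmander, 1983, §8.5).

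**Lemma A3.** *Let $O\subset\Theta$ be open. Let $G(\theta)=(0,V(\alpha))$ with $V:A\to C(\mathcal X)$ smooth or, if $\mathcal W$ is finite, let $G$ be any smooth vector field. Denote its flow by $\Phi_s$. Suppose that $G(\theta)$ is orthogonal to every normal at $\theta$, for all $\theta\in S\cap O$.*

*If $\theta\in S$ and the path from $\theta$ to $\Phi_s\theta$ lies in $O$, then $\Phi_s\theta\in S$. Moreover, the adjoint of $\{D\Phi_s(\theta)\}^{-1}$ maps normals at $\theta$ to normals at $\Phi_s\theta$.*

*Proof.* The set of times at which the path lies in $S$ is closed, so it suffices to prove the first assertion for small $|s|$. Then $\Phi_s\theta$ has a nearest point $y_s\in S$ in the norm $\|\cdot\|$. This point is close to $\theta$, so it lies in $O$, and $\Phi_s\theta-y_s$ is a normal at $y_s$.

Let $\rho(s)=\|\Phi_s\theta-y_s\|^2$, and let $L$ be a local Lipschitz constant of $G$. By orthogonality,
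$$
\begin{aligned}
\rho(s+\varepsilon)\leqslant\|\Phi_{s+\varepsilon}\theta-y_s\|^2&=\rho(s)+2\varepsilon\,(\Phi_s\theta-y_s)\cdot\{G(\Phi_s\theta)-G(y_s)\}+O(\varepsilon^2)\\
&\leqslant(1+2L|\varepsilon|)\rho(s)+O(\varepsilon^2).
\end{aligned}
$$
The Lipschitz function $\rho$ therefore satisfies $|\rho'|\leqslant2L\rho$ almost everywhere. Since $\rho(0)=0$, Gronwall's inequality gives $\rho=0$.

If $\theta'\in S$ is close to $\Phi_s\theta$, its backward path also lies in $O$, so $\Phi_{-s}\theta'\in S$. Also
$$
\Phi_{-s}\theta'-\theta=\{D\Phi_s(\theta)\}^{-1}(\theta'-\Phi_s\theta)+O(\|\theta'-\Phi_s\theta\|^2).
$$
Substituting in the inequality that defines a normal at $\theta$ proves the second assertion. ∎

**Lemma A4.** *Let $Q$ be a symmetric $k$-linear form on $\mathbb R^d$ with $k\geqslant1$. Let $E$ be the span of the vectors $Q(z_1,\ldots,z_{k-1},\cdot)$, and let $I$ be positive definite. If $Q(I^{-1}e,\ldots,I^{-1}e)=0$ for all $e\in E$, then $Q=0$.*

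*Proof.* The form vanishes whenever one argument lies in $E^\perp$. Since $e^{\mathrm T}I^{-1}e>0$ for $e\ne0$, we have $\mathbb R^d=I^{-1}E\oplus E^\perp$. Hence $Q(z,\ldots,z)=0$ for all $z$, and polarization gives $Q=0$. ∎

**Proposition A1.** *Let $O\subset\Theta$ be open and contain no misleading point. If $(\alpha,\eta)\in S$, $u\in\mathcal H$ and the segment from $(\alpha,\eta)$ to $(\alpha,\eta+u)$ lies in $O$, then $(\alpha,\eta+u)\in S$.*

*Proof.* By Lemma A2, every normal $(a,v)$ at every $(\alpha,\eta)\in S\cap O$ satisfies
$$
\phi_v(\alpha_t)=0\quad\text{for all small }t>0.\tag{A3}
$$
We prove by induction on $k$ that all these normals satisfy $\partial^j\phi_v(\alpha)=0$ for $|j|\leqslant k$. Letting $t\to0$ in (A3) gives the case $k=0$.

Assume the statement for $k-1$. Fix a normal, let $Q$ be the $k$th derivative of $\phi_v$ at $\alpha$, and write $I=I(\alpha)$. By (A2), the term of order $t^k$ in (A3) gives
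$$
Q(I^{-1}a,\ldots,I^{-1}a)=0.\tag{A4}
$$
Choose constants $c_j$ and put
$$
V(\alpha')=\sum_{|j|=k-1}c_j\,\partial^jh_{\alpha'},\qquad e=\partial\langle v,V(\alpha)\rangle.\tag{A5}
$$
By the induction hypothesis, the field $(0,V)$ is orthogonal to all normals on $S\cap O$. Lemma A3 shows that, for small $|s|$, the point $(\alpha,\eta+sV(\alpha))$ lies in $S\cap O$ and has the normal $(a-se,v)$.

This normal has the same $Q$ and $I$, so (A4) holds with $a$ replaced by $a-se$. The coefficient of $s^k$ gives $Q(I^{-1}e,\ldots,I^{-1}e)=0$. As the $c_j$ vary, $e$ ranges over the space $E$ of Lemma A4. Hence $Q=0$, completing the induction.

Since $\phi_v$ is analytic and $A$ is connected, $\phi_v$ vanishes identically. All normals on $S\cap O$ are therefore orthogonal to $(0,u)$ for $u\in\mathcal H$. Apply Lemma A3 to this constant field. ∎

### A.4 Proofs of the results in §§2.2 and 2.3

*Proof of Theorem 1.* Clearly (i) implies (ii). Proposition A1 with $O=\Theta$ shows that (ii) implies (iii).

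Assume (iii), and fix $\theta_0$ and $0<\varepsilon\leqslant1$. If $\theta\in S$ and $K(\theta_0,\theta)<K_0+\varepsilon$, then $\eta$ lies in a compact set not depending on $\varepsilon$. The function $f(s)=K\{\theta_0,(\alpha,\eta+sh_{\alpha_0})\}$ satisfies $f\geqslant K_0$ by (iii). Also $f''\leqslant C$ on $[-1,1]$, uniformly in such $\theta$, and
$$
f'(0)=\int g_{\alpha_0}h_{\alpha_0}(m_\eta-m_{\eta_0})\,d\mu=\gamma(\eta)-\gamma(\eta_0).
$$
Taking $s=\pm\varepsilon^{1/2}$ gives $|\gamma(\eta)-\gamma(\eta_0)|\leqslant(1+C/2)\varepsilon^{1/2}$. Lemma A1 now yields (i). ∎

*Proof of Theorem 2.* If some neighbourhood of a point of $S$ had no misleading point, Proposition A1 would show that $S$ contains a translate of a ball in $\mathcal H$. A ball in an infinite-dimensional normed space is not relatively compact. ∎

*Proof of Proposition 1.* Put $F_1=1/F$ and $F_0=-1/(1-F)$. Suppose that finite signed measures $\lambda_r$ $(r\in\mathcal R)$ on $\mathcal W$ annihilate the differences. Then $\sum_r\int F_r(\alpha_1+\alpha_2^{\mathrm T}w)\,d\lambda_r(w)$ is constant in $\alpha$. Differentiate once in $\alpha_1$, and by a multi-index $j$ in $\alpha_2$, at $\alpha_2=0$. With $c_r=\int w^j\,d\lambda_r$, this shows that $\sum_rc_rF_r$ is a polynomial.

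At $-\infty$, $F_1$ grows at least exponentially while $F_0$ is bounded, and the reverse holds at $+\infty$. Hence each $c_r$ is zero. All moments of $\lambda_r$ vanish, so $\lambda_r=0$. The Hahn–Banach theorem completes the proof. ∎

*Proof of Corollaries 1 and 2.* The equivalence in Corollary 1 follows from Theorem 1 and Proposition 1. As $\tau_1$ ranges over $\mathbb R$ with the other components fixed, the mean ranges over the interior of the convex support of the outcome family. This gives its second assertion. For Corollary 2, enlarge the given finite set of covariate values so that it is not in a hyperplane, and apply Corollary 1 to the marginal prior on that set. ∎

### A.5 Proof of Theorem 3

Write $\nu(w)\propto\exp\kappa(w)$ with $\sum_w\kappa(w)=0$, and use Euclidean inner products for $\theta=(\kappa,\alpha,\eta)$. The divergence $K$ is now computed under the true $\nu_0$ and acquires the term $\sum\nu_0\log(\nu_0/\nu)$. It is convex in $(\kappa,\zeta,\eta)$ with compact sublevel sets, so Lemma A1 still holds. If the support is the stated product, the three terms of $K$ can be minimized separately. Both $\nu$ and $\eta$ are then estimated consistently, which proves sufficiency.

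For necessity, a normal is now a triple $(u,a,v)$ with $\sum u=0$, and $\phi_v(\alpha')=\sum vh_{\alpha'}$. Replace (A1) by
$$
\nu_t=\nu+tu,\qquad\sum\nu_t(\pi_{\alpha_t}-\pi_\alpha)\,\partial\zeta_\alpha=ta,\qquad\nu_t\pi_{\alpha_t}(m_{\eta_t}-m_\eta)=tv.
$$
The proof of concentration in Lemma A2 applies, with $\nu_t$ in the first term of $\Lambda_t$ and the additional term $t\sum u(\kappa'-\kappa)$. Lemma A3 is unchanged. Consistency therefore implies, for every normal and small $t>0$,
$$
\sum um_\eta+\phi_v(\alpha_t)=0.\tag{A6}
$$
The terms of orders zero and one in $t$ give
$$
\sum um_\eta+\phi_v(\alpha)=0,\qquad\partial\phi_v(\alpha)^{\mathrm T}I^{-1}a=0,\tag{A7}
$$
where $I$ now depends on $\nu$ too. The new difficulty is to show that $\partial\phi_v(\alpha)=0$.

Let $\bar m_\eta$ be the unweighted average of $m_\eta$. By (A7) and Lemma A3, the support is invariant under the flow of $(m_\eta-\bar m_\eta,0,h_\alpha)$. Write $h=h_\alpha$. Along this flow $\alpha$ is fixed, and
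$$
m_w(s)=\operatorname{expit}\{\eta(w)+sh(w)\},\qquad\nu^{(s)}(w)\propto\nu(w)\exp y_w(s),\qquad y_w(s)=\int_0^sm_w.
$$
The adjoint equations show that the transported normal has constant $u$ and
$$
v_s(w)=v(w)-\frac{u(w)\{m_w(s)-m_w(0)\}}{h(w)},\qquad a(s)=a-\int_0^s\psi,
$$
where $\psi(s)=\partial\phi_{v_s}(\alpha)$. Thus $\psi$ is a constant plus a linear combination of the $m_w$, with real vector coefficients. The second equation in (A7) becomes
$$
\psi(s)^{\mathrm T}M(s)a(s)=0\qquad(s\in\mathbb R),\tag{A8}
$$
where $M(s)$ is the adjugate of $\sum_w\nu(w)\exp\{y_w(s)\}\{\pi_\alpha(1-\pi_\alpha)\,\partial\zeta_\alpha\,\partial\zeta_\alpha^{\mathrm T}\}(w)$. This matrix is positive definite for real $s$, and its entries are polynomials in the $\exp y_w(s)$.

As $s\to-\infty$, each $y_w$ has a finite limit, $M$ has a positive definite limit, $\psi$ has a limit $\psi_-$, and $a(s)/s\to-\psi_-$. Hence (A8) gives $\psi_-=0$.

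Each $m_w$ is meromorphic in complex $s$, with simple poles of residue $1/h(w)$. Let $\varrho$ be the residue of $\psi$ at one of its poles, which is a real vector. Continue (A8) analytically $N$ times round a loop enclosing this pole and no other pole of any $m_w$. Each circuit multiplies every $\exp y_w$ by a nonzero constant and subtracts $2\pi\mathrm i\varrho$ from $a$. Group the monomials in $M$ as $M=\sum_zM_z$ according to their distinct multipliers $z$. Then
$$
\sum_zz^N\,\psi(s)^{\mathrm T}M_z(s)\{a(s)-2\pi\mathrm iN\varrho\}=0\qquad(N=0,1,\ldots).
$$
The sequences $z^N$ and $Nz^N$ are linearly independent, so $\psi(s)^{\mathrm T}M(s)\varrho=0$.

A linear combination of the $m_w$ that has no poles is zero. To see this, merge identical functions and, among those with nonzero coefficient, choose one with largest $h(w)$. Its pole $\{\mathrm i\pi-\eta(w)\}/h(w)$ is shared by none of the others. It follows that the component of $\psi$ orthogonal to all its residues is constant, and this constant is zero because $\psi_-=0$. So $\psi(s)$ lies in the span of the residues, whence $\psi(s)^{\mathrm T}M(s)\psi(s)=0$. Taking $s=0$ gives $\partial\phi_v(\alpha)=0$.

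By (A6) and (A7), $\phi_v(\alpha_t)=\phi_v(\alpha)$. The induction in Proposition A1, applied to derivatives of positive order, now runs from $k=2$, because the fields (A5) leave $\nu$, $\alpha$ and $I$ fixed. It shows that $\phi_v$ is constant, so $v=0$ by Proposition 1.

Lemma A3 then makes the support invariant under all translations of $\eta$, and these preserve normals. Thus (A7) gives $\sum um_\eta=0$ for every $\eta$, so $u=0$. A final application of Lemma A3 gives invariance under translations of $\kappa$. ∎

### A.6 Proofs of Theorems 4 and 5

Write $\vartheta=(\alpha,\xi)$. When $\theta_0=(\alpha^*,\eta^*)$, the function $\vartheta\mapsto K[\theta_0,\{\alpha,\eta(\alpha,\xi)\}]$ has its unique zero at $(\alpha^*,0)$. Its Hessian there is the Fisher information, which is positive definite.

By compactness and the implicit function theorem, for all nearby $\theta_0$ there is a unique minimizer $\vartheta(\theta_0)$. It is smooth in $\theta_0$ and is the only stationary point in a fixed neighbourhood of $(\alpha^*,0)$. By Lemma A1 the posterior concentrates there, which defines $B$. We take $U$ small enough for these statements to hold near $U\times\{\eta^*\}$. Note that $\vartheta(\alpha_0,\eta^*)=(\alpha_0,0)$.

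*Proof of Theorem 4(ii).* Let $(\alpha,\xi)=\vartheta(\theta_0)$. Uniformly over the set defining $\Delta(\delta)$, we have $|\alpha-\alpha_0|+|\xi|=O(\delta)$ and
$$
v=g_{\alpha_0}[\nabla b(\eta_0)-\nabla b\{\eta(\alpha,\xi)\}]=O(\delta).
$$
Stationarity in $\xi$ makes $v$ orthogonal to $\mathcal L_k(\alpha)$, so $\partial^j\phi_v(\alpha)=0$ for $|j|\leqslant k$. Stationarity in $\alpha$ gives
$$
\int(\pi_{\alpha_0}-\pi_\alpha)\,\partial\zeta_\alpha\,d\nu=-\langle v,\partial\eta(\alpha,\xi)\rangle=O(\delta^2),
$$
because $\partial\eta=O(|\xi|)$. Hence $|\alpha_0-\alpha|=O(\delta^2)$. Taylor's theorem yields
$$
B(\theta_0)=-\phi_v(\alpha_0)=O(\|v\|_\infty|\alpha_0-\alpha|^{k+1})=O(\delta^{2k+3}).\qquad∎
$$

*Proof of Theorem 4(i).* Suppose that the lower limit is zero, and let $\mathcal T(\alpha)$ be the range of $\partial_\xi\eta(\alpha,0)$. We show by induction on $i=0,\ldots,k$ that $\mathcal L_i(\alpha)\subset\mathcal T(\alpha)$ throughout the interior of $U$. This implies $p\geqslant p_k$.

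Fix such an $\alpha$ and a continuous $v$ orthogonal to $\mathcal T(\alpha)$. It suffices to show that the $i$th derivative $Q$ of $\phi_v$ at $\alpha$ is zero. Lower derivatives vanish by the induction hypothesis.

For $i\geqslant1$, define $V$ and $e$ by (A5) with $k$ replaced by $i$. For $i=0$ take $V=0$ and $e=0$. By the induction hypothesis, $V(\alpha')=\partial_\xi\eta(\alpha',0)z(\alpha')$ for a smooth $\mathbb R^p$-valued function $z$. Write $z=z(\alpha)$. Let $v_s$ be the residual of $v$ after orthogonal projection onto the range of $\partial_\xi\eta(\alpha,sz)$, and let $a_s=-\langle v_s,\partial\eta(\alpha,sz)\rangle$. Since $\partial\eta(\alpha,0)=0$ and $v$ is orthogonal to $\mathcal T(\alpha)$,
$$
a_s=-s\langle v,\{\partial\,\partial_\xi\eta(\alpha,0)\}z\rangle+O(s^2)=-se+O(s^2).
$$

Apply (A1) at the point $\{\alpha,\eta(\alpha,sz)\}$ with the pair $(a_s,v_s)$, and call the result $\theta_{s,t}$. By construction $(\alpha,sz)$ satisfies both stationarity equations for the truth $\theta_{s,t}$, so it equals $\vartheta(\theta_{s,t})$ for small $(s,t)$. Let $\Psi$ be the local inverse of $\alpha'\mapsto\int(\pi_{\alpha'}-\pi_\alpha)\,\partial\zeta_\alpha\,d\nu$. Then (A2) gives
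$$
B(\theta_{s,t})=-t\,\phi_{v_s}\{\Psi(ta_s)\}.
$$
This is smooth in $(s,t)$, and the outcome component of $\theta_{s,t}$ is within $O(|s|+|t|)$ of $\eta^*$. All its Taylor coefficients of total degree at most $2k+1$ must vanish. Otherwise we would have $\Delta(\delta)\geqslant c\delta^{2k+1}$ for some $c>0$ and all small $\delta$.

The coefficient of $t^{i+1}$ is $-P_s(a_s)$, where $P_s$ is the homogeneous Taylor term of degree $i$ of $\phi_{v_s}\circ\Psi$ at zero. By homogeneity,
$$
P_s(a_s)=(-s)^iP_0(e)+O(s^{i+1}),\qquad P_0(e)=Q\{I(\alpha)^{-1}e,\ldots,I(\alpha)^{-1}e\}/i!.
$$
The monomial $s^it^{i+1}$ has degree at most $2k+1$, so $P_0(e)=0$. For $i=0$ this says that $\phi_v(\alpha)=0$. For $i\geqslant1$, Lemma A4 gives $Q=0$. ∎

*Proof of Theorem 5.* Let $\eta_n\to\eta^*$ uniformly. By passing to subsequences we may assume that $\alpha_n\to\alpha_\infty\in U$. Put $\vartheta_n=\vartheta(\alpha_n,\eta_n)$, and let $J$ be the Fisher information at $(\alpha_\infty,0)$.

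The loglikelihood of one observation and its first three derivatives are bounded by a constant multiple of $1+|T(Y)|1(R\in\mathcal R)$, whose third moment is bounded in $n$. Chebyshev's inequality on a finite grid, together with this bound, shows that the average loglikelihood and its Hessian converge uniformly in probability to their expectations under $(\alpha_\infty,\eta^*)$. The score at $\vartheta_n$ has mean zero and variance tending to $J$. Lyapunov's theorem and a Taylor expansion then give $n^{1/2}(\hat\vartheta_n-\vartheta_n)\to N(0,J^{-1})$ in distribution, where $\hat\vartheta_n$ maximizes the likelihood.

With probability tending to one, the loglikelihood ratio relative to $\hat\vartheta_n$ is at most $-cn|\vartheta-\hat\vartheta_n|^2$ in a fixed neighbourhood of $(\alpha_\infty,0)$, and at most $-cn$ outside it. By dominated convergence, the posterior of $n^{1/2}(\vartheta-\hat\vartheta_n)$ tends to $N(0,J^{-1})$ in total variation, in probability.

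By the delta method, the endpoints of the credible interval are therefore
$$
\gamma(\eta_n)+B(\alpha_n,\eta_n)+n^{-1/2}\{Z_n\pm z_*\sigma+o_{\mathrm p}(1)\}.
$$
Here $z_*$ is the appropriate normal quantile, $Z_n\to N(0,\sigma^2)$ in distribution, and $\sigma^2=\nabla\gamma^{\mathrm T}J^{-1}\nabla\gamma$, with the gradient taken in $\vartheta$ at $(\alpha_\infty,0)$.

In case (i), $\sigma>0$ because the model contains the direction $h_{\alpha_\infty}$, along which $\gamma$ has positive derivative. Theorem 4(ii) gives $n^{1/2}B(\alpha_n,\eta_n)\to0$, so coverage tends to the nominal level. In case (ii), Theorem 4(i) supplies a sequence with $|B(\alpha_n,\eta_n)|\geqslant c\delta_n^{2k+1}$. Then $n^{1/2}|B(\alpha_n,\eta_n)|\to\infty$, and coverage tends to zero. ∎
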